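\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.54cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\opn}{\textnormal{op}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\dyad}[1]{|#1\rangle\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\mel}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Testing Quantum States in Fidelity without Bucketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit equivalence testing of quantum states: given copies of two unknown
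$d$-dimensional states, decide whether they coincide or have fidelity at most
$1-\eps$. Seyfried, Sen and Tomamichel showed that
$\widetilde O(\min\{d^{3/2}/\eps^2,d^{9/4}/\eps\})$ adaptive single-copy
measurements suffice. We give a short, self-contained proof of this theorem,
which also removes all logarithmic factors. The algorithm learns a regularized
version of one state up to a factor of two in the semidefinite order. It then
repeats a single measurement with $4d+1$ outcomes, built from a triangular
Gaussian matrix. The analysis never groups eigenvalues into buckets and never
compares learned eigenspaces with true ones. The same argument gives their upper
bounds for certification and independence testing in fidelity, again without
logarithms. We also include a short proof of their non-adaptive lower bound.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns three testing problems for quantum states. In each, there are
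states $\rho,\sigma\in\C^{d\times d}$ and a gap $\eps\in(0,1)$, and we must decide
whether
\begin{equation}\label{eq:problem}
  \rho=\sigma\qquad\text{or}\qquad F(\rho,\sigma)\le 1-\eps,
\end{equation}
where $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ is the fidelity. In
\emph{certification}, we know $\sigma$ and receive copies of $\rho$. In
\emph{equivalence testing}, we know neither state and receive copies of both.
\emph{Independence testing} is the case $\rho=\rho_{AC}$ and
$\sigma=\rho_A\otimes\rho_C$.

We work with \emph{single-copy} measurements: each copy is measured by its own
POVM, which may have a continuum of outcomes. A tester is \emph{non-adaptive} if
it chooses all POVMs, possibly at random, before seeing any outcome. Otherwise it
is \emph{adaptive}.

When the gap is in trace distance, certification and equivalence testing take
$\Theta(d^{3/2}/\eps^2)$ copies with or without adaptivity
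\cite{BCL20,CLO22,CHLL22}. In fidelity, adaptivity was known to help for
tomography, where it achieves $\widetilde O(d^3/\eps)$ copies \cite{CHL23,FO24}.
Seyfried, Sen and Tomamichel \cite{SST26} showed that it also helps for testing.
Their main theorem is an adaptive equivalence tester using
$\widetilde O(\min\{d^{3/2}/\eps^2,d^{9/4}/\eps\})$ copies.

Their proof adapts a framework from distribution testing \cite{DK16}. It groups
the eigenvalues of $\sigma$ into dyadic buckets, learns a projector for each
bucket, and runs a Hilbert--Schmidt tester on unions of buckets. The learned
projectors differ from the true ones, and most of the work goes into this
difference. A recursion bounds the overlaps between true and learned buckets, and
a second argument transfers the guarantees of the tests from one family to the
other. We ask:
\begin{center}
\emph{Can states be tested in fidelity, one copy at a time, without tracking eigenspaces?}
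\end{center}
We show that they can. It is enough to know a matrix $B$ with
$\sigma+\eta\id\preceq B\preceq 2(\sigma+\eta\id)$ for a suitable $\eta$, and
these two inequalities are all that the analysis uses about $B$.

\subsection{Our Results}

The four theorems below correspond to Theorems 1.1--1.4 of \cite{SST26}. In all of
them, the tester must be correct with probability at least $0.99$. We begin with
certification, which needs no learning.

\begin{theorem}[Certification]\label{thm:cert}
If $\sigma$ is known and has rank $r$, then \eqref{eq:problem} can be decided by
non-adaptive single-copy measurements on $O(r^{3/2}/\eps)$ copies of $\rho$.
\end{theorem}

The next theorem is the main one.

\begin{theorem}[Equivalence Testing]\label{thm:equiv}
Let $\rho,\sigma\in\C^{d\times d}$ be unknown states and let $\eps\in(0,1)$. Then
\eqref{eq:problem} can be decided by adaptive single-copy measurements on
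\[
  O\left(\min\left\{\frac{d^{3/2}}{\eps^2},\frac{d^{9/4}}{\eps}\right\}\right)
\]
copies of $\rho$ and $\sigma$.
\end{theorem}

For independence testing we use the access model of \cite{SST26}, in which the
tester measures single copies of $\rho_{AC}$ and of $\rho_A\otimes\rho_C$.

\begin{theorem}[Independence and Mutual Information Testing]\label{thm:mi}
Let $\rho_{AC}$ be an unknown state with $d_A\ge d_C\ge2$. For $\rho=\rho_{AC}$
and $\sigma=\rho_A\otimes\rho_C$, problem \eqref{eq:problem} can be decided by
adaptive single-copy measurements on
\[
  O\left(\min\left\{\frac{(d_Ad_C)^{3/2}}{\eps^2},
  \frac{d_A^{9/4}d_C^{3/4}}{\eps}\right\}\right)
\]
copies. The same bound with $\eps/\log(ed_A/\eps)$ in place of $\eps$ suffices to
decide whether the mutual information $I(A:C)_\rho$ is zero or at least $\eps$.
\end{theorem}

Finally, the $1/\eps$ scaling in Theorem~\ref{thm:equiv} requires adaptivity.

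\begin{theorem}[Non-adaptive Lower Bound for Qubits]\label{thm:lower}
For $d=2$ and $\eps\le1/8$, every non-adaptive single-copy equivalence tester uses
at least $1/(16\eps^2\log(1/\eps))$ copies.
\end{theorem}

The upper bounds in fidelity are those of \cite{SST26} without the polylogarithmic
factors. We do not revisit their certification lower bound, which is a reduction
to known bounds in trace distance. Their results on Markov chains use
Theorems~\ref{thm:cert} and~\ref{thm:equiv} as black boxes and carry over
unchanged.

\subsection{Discussion}

The proof of Theorem~\ref{thm:equiv} consists of four short lemmas
(\ref{lem:l2}, \ref{lem:gap}, \ref{lem:test} and~\ref{lem:learn}). It imports only
the three textbook facts in Section~\ref{sec:prelim}. In particular, it does not
call any existing tomography or testing algorithm.

The plan of learning $\sigma$ coarsely, testing, and balancing the two costs is
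that of \cite{SST26}, following \cite{DK16}. So is the idea of learning the two
marginals separately in Theorem~\ref{thm:mi}.

The closest work in method is that of Svetlichnyy \cite{Sve26}, who tests
independence without bucketing using \emph{collective} measurements. That work
also describes the learned matrix by semidefinite inequalities with a remainder of
small trace, and forms it as a tensor product. Our Lemma~\ref{lem:gap} is a form
of its Proposition~5.4, and we include a proof. However, both its learner and its
test statistic, a weighted swap observable based on \cite{BOW19}, act jointly on
many copies. What we add is a single-copy method for each of these two steps.

The main new ingredient is the triangular measurement in Lemma~\ref{lem:test},
which we have not seen elsewhere. The learner in Lemma~\ref{lem:learn} combines
known ideas. Transforming measurements by the inverse square root of the current
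estimate has been used in adaptive tomography \cite{BBBK19,MSSK20}. Refining a
constant-factor preconditioner one scale at a time is familiar from spectral
sparsification \cite{LMP13,KLM14} and private covariance estimation \cite{KLSU19}.
Each round is analyzed by a standard net argument, as in \cite{GKKT20,CHL23}.
Lemma~\ref{lem:l2} is a weighted variant of the $\ell_2$ tester of \cite{CDVV14}.

We leave open the question, raised in \cite{SST26}, of whether the term
$d^{9/4}/\eps$ is optimal.

\section{Overview of our Results}

\subsection{State Certification in Fidelity}

Let $\Delta=\rho-\sigma$, and work in an eigenbasis of $B=\sigma+\eps\id/d$, with
eigenvalues $b_1\le\dots\le b_d$. A fidelity gap of $\eps$ forces
\begin{equation}\label{eq:chi}
  \chi:=\sum_{j=1}^d\frac1{b_j}\sum_{i\le j}|\Delta_{ij}|^2
\end{equation}
to be $\Omega(\eps)$. This is the triangular form of the Bures
$\chi^2$-divergence; see \cite[Def.~2.27]{FO24}.

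The sum suggests a measurement. Let $\ket{y_j}$ be a Gaussian combination of
$\ket1,\dots,\ket j$ with coefficients of variance $1/d$, and measure
superpositions of $\ket j$ and $\ket{y_j}$. The interference term
$\mel{j}{\Delta}{y_j}$ has mean square $\frac1d\sum_{i\le j}|\Delta_{ij}|^2$. The
corresponding outcomes typically have probability $O(b_j)$ under $\sigma$, because
$\ket{y_j}$ involves no direction heavier than $\ket j$. We are left with a
classical $\chi^2$-type test on $O(d)$ outcomes with gap $\chi/d$, which takes
$O(d^{3/2}/\chi)$ samples.

\subsection{Equivalence Testing in Fidelity}

This test does not need $B$ to commute with $\sigma$. For $\lambda\in[\eps,1]$, it
works with any $B$ within a constant factor of $\sigma+\lambda\id/d$. We then have
$\chi=\Omega(\eps^2/\lambda)$, so testing takes $O(d^{3/2}\lambda/\eps^2)$ copies.

To find $B$, observe that a factor-two approximation of $\sigma+2t\id$ is a
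factor-four approximation of $\sigma+t\id$. One round of preconditioned
measurements improves the factor from four back to two. Halving $t$ down to
$\lambda/d$ takes $O(d^3/\lambda)$ copies in total. The two costs agree at
$\lambda=\eps d^{3/4}$.

\section{Preliminaries}\label{sec:prelim}

We write $X\preceq Y$ if $Y-X$ is positive semidefinite. The norm $\|\cdot\|_2$ is
the Euclidean or Hilbert--Schmidt norm, and $\|\cdot\|_{\opn}$ is the operator
norm. Logarithms are natural unless a base is shown. All implied constants are
universal.

\begin{fact}[Fuchs--Caves \cite{FC95}]\label{fact:fc}
For any states $\rho,\sigma$ there is a finite POVM $\{E_z\}$ whose outcome
distributions $p_z=\tr[\rho E_z]$ and $q_z=\tr[\sigma E_z]$ satisfy
$\sum_z\sqrt{p_zq_z}=F(\rho,\sigma)$.
\end{fact}

A vector or matrix is \emph{standard Gaussian} if its entries are independent,
centered, circularly symmetric complex Gaussians of variance one.

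\begin{fact}[Gaussian estimates]\label{fact:gauss}
Let $g\in\C^d$ and $G\in\C^{d\times d}$ be standard Gaussian.
\begin{enumerate}
\item[(i)] For a unit vector $x$, the variable $|\ip xg|^2$ is exponential with
mean one.
\item[(ii)] For Hermitian $X,Y$, we have
$\E[\mel gXg\mel gYg]=\tr[X]\tr[Y]+\tr[XY]$. In particular,
$\E[\mel gXg^2]\le2\tr[X]^2$ when $X\succeq0$.
\item[(iii)] $\E\|G\|_{\opn}\le3\sqrt d$.
\end{enumerate}
\end{fact}

Part (ii) is Wick's formula. Part (iii) follows by applying
\cite[Thm.~7.3.1]{Ver18} to the real and imaginary parts of $G$.

\begin{fact}[Nets]\label{fact:net}
There is a set $\mathcal N$ of at most $81^d$ unit vectors in $\C^d$ such that
$\|X\|_{\opn}\le2\max_{x\in\mathcal N}|\mel xXx|$ for all Hermitian $X$.
\end{fact}

Indeed, the unit sphere has a $1/4$-net of size $9^{2d}$
\cite[Cor.~4.2.13]{Ver18}, and moving $x$ to the nearest net point changes
$\mel xXx$ by at most $\|X\|_{\opn}/2$.

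\subsection{Subroutine: Testing Distributions in Weighted
\texorpdfstring{$\ell_2$}{l2}-Distance}

\begin{lemma}\label{lem:l2}
Let $P,Q$ be unknown distributions on a finite set. Suppose we are given weights
$w_z\in[0,W]$ and numbers $\beta,\gamma>0$ with $\sum_z w_z^2Q_z^2\le\beta^2$.
Then $O(\beta/\gamma+\sqrt{W/\gamma})$ samples suffice to decide, with probability
at least $0.999$, whether
\[
  P=Q\qquad\text{or}\qquad\sum_z w_z(P_z-Q_z)^2\ge\gamma .
\]
\end{lemma}

\begin{proof}
Let $K=12000$ and $n=\lceil K(2\beta/\gamma+\sqrt{W/\gamma})\rceil$. Form the
empirical distributions $\hat P,\hat Q$ from $n$ samples each, and put
$V_z=\sqrt{w_z}(\hat P_z-\hat Q_z)$. Repeat this to get an independent copy $V'$.
We reject if $T:=\langle V,V'\rangle\ge\gamma/2$.

Let $\mu$ and $\Sigma$ be the mean and covariance of $V$. Then
$\|\mu\|_2^2=\sum_zw_z(P_z-Q_z)^2$ and
$0\preceq\Sigma\preceq\frac1n\operatorname{diag}(w_z(P_z+Q_z))$. Put
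$m=\max\{\gamma,\|\mu\|_2^2\}$. The Hilbert--Schmidt norm is monotone on positive
semidefinite matrices, so writing $P+Q=2Q+(P-Q)$ gives
\[
  \|\Sigma\|_2\le\frac{2\beta+\sqrt{Wm}}{n}\le\frac mK .
\]
By independence, $\E T=\|\mu\|_2^2$ and
$\E T^2=\tr[(\Sigma+\mu\mu^{\mathsf T})^2]$. Hence
\[
  \operatorname{Var}T=\|\Sigma\|_2^2+2\mu^{\mathsf T}\Sigma\mu\le 3m^2/K .
\]
By Chebyshev's inequality, $|T-\|\mu\|_2^2|<m/2$ except with probability
$12/K=0.001$. This gives $T<\gamma/2$ when $\mu=0$, and $T>\gamma/2$ when
$\|\mu\|_2^2\ge\gamma$.
\end{proof}

\section{Certification in Fidelity}\label{sec:cert}

We describe the tester in a form that needs only rough knowledge of $\sigma$, so
that later sections can reuse it.

\begin{definition}[Sketch]\label{def:sketch}
A \emph{$\lambda$-sketch} of a state $\sigma$ is an orthonormal basis
$\ket1,\dots,\ket d$ together with a matrix $B=\sum_jb_j\dyad j$, where
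$\lambda/d\le b_1\le\dots\le b_d$, such that
\begin{enumerate}
\item[(a)] $\sum_j(\sigma_{jj}/b_j)^2\le2000\,d$, and
\item[(b)] $B\preceq4\sigma+R$ for some $R\succeq0$ with $\tr[R]\le13\lambda$.
\end{enumerate}
Matrix entries such as $\sigma_{jj}$ always refer to this basis.
\end{definition}

The constants are chosen only to cover the applications below. If
$B\succeq\sigma+\lambda\id/d$, then $b_j\ge\lambda/d$ and (a) hold automatically in
any ordered eigenbasis of $B$, and only (b) needs checking.

The first lemma turns the fidelity gap into a lower bound on the sum
\eqref{eq:chi}; compare \cite[Prop.~5.4]{Sve26}.

\begin{lemma}\label{lem:gap}
Let $B$ be a $\lambda$-sketch of $\sigma$ with $\lambda\ge\eps$, and let
$\Delta=\rho-\sigma$. If $F(\rho,\sigma)\le1-\eps$, then
\[
  \chi=\sum_{i\le j}\frac{|\Delta_{ij}|^2}{b_j}\ge\frac{\eps^2}{68\lambda}.
\]
\end{lemma}

\begin{proof}
Take $E_z,p_z,q_z$ from Fact~\ref{fact:fc}. Put $h_z=(p_z-q_z)/(p_z+q_z)$, with
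$0/0=0$, and $H=\sum_zh_zE_z$. Then
\[
  \theta:=\tr[H\Delta]=\sum_z h_z^2(p_z+q_z)
  \ge\sum_z(\sqrt{p_z}-\sqrt{q_z})^2=2-2F(\rho,\sigma)\ge\eps .
\]
Expanding $\sum_z(h_z\id-H)E_z(h_z\id-H)\succeq0$ gives
$H^2\preceq\sum_zh_z^2E_z\preceq\id$. Therefore $\tr[\sigma H^2]\le\theta$, and (b)
gives $\tr[BH^2]\le4\theta+13\lambda$. By the Cauchy--Schwarz inequality,
\[
  \theta^2\le\Big(2\sum_{i\le j}|H_{ij}||\Delta_{ij}|\Big)^2
  \le4\chi\sum_{i,j}b_j|H_{ij}|^2=4\chi\tr[BH^2]\le\chi\,(16\theta+52\lambda).
\]
Thus $1/\chi\le16/\theta+52\lambda/\theta^2\le68\lambda/\eps^2$.
\end{proof}

\begin{lemma}[Testing with a Sketch]\label{lem:test}
Given a $\lambda$-sketch of $\sigma$ with $\lambda\ge\eps$, problem
\eqref{eq:problem} can be decided with probability at least $0.996$ by
non-adaptive single-copy measurements on $O(d^{3/2}\lambda/\eps^2)$ copies of
$\rho$ and $\sigma$.
\end{lemma}

\begin{proof}
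\emph{The measurement.} Draw a standard Gaussian matrix $G$. Let $Y$ be the upper
triangular part of $G/\sqrt d$, with columns
$\ket{y_j}=d^{-1/2}\sum_{i\le j}G_{ij}\ket i$, and let $\kappa=1+\|Y\|_{\opn}^2$.
For $1\le j\le d$ and $\omega\in\{\pm1,\pm\mathrm i\}$, define
\[
  \ket{x_{j\omega}}=\ket j+\omega\ket{y_j},\qquad
  M_{j\omega}=\frac{\dyad{x_{j\omega}}}{4\kappa},\qquad
  w_{j\omega}=\frac1{b_j}.
\]
The operators $M_{j\omega}$ sum to $(\id+YY^\dagger)/\kappa\preceq\id$. Complete
them to a POVM with one more outcome, and give it weight zero. We measure every
copy with this same POVM and apply Lemma~\ref{lem:l2} to the outcome distributions
$P$ of $\rho$ and $Q$ of $\sigma$.

Since $\sum_\omega\omega=\sum_\omega\omega^2=0$,
\begin{equation}\label{eq:polar}
  \sum_\omega Q_{j\omega}=\frac{\sigma_{jj}+\mel{y_j}{\sigma}{y_j}}{\kappa},
  \qquad
  \sum_\omega\bar\omega\,(P_{j\omega}-Q_{j\omega})
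  =\frac{\mel{j}{\Delta}{y_j}}{\kappa}.
\end{equation}
Also $\sqrt d\,Y=\E[G\mid Y]$, so Jensen's inequality and
Fact~\ref{fact:gauss}(iii) give $\E\|Y\|_{\opn}\le3$. By Markov's inequality,
$\kappa=O(1)$ except with probability $0.001$.

\emph{The noise.} Put $s_j=\sigma_{jj}/b_j$. For $i\le j$ we have
$\sigma_{ii}/b_j\le s_i$; this is why $Y$ is triangular. By
Fact~\ref{fact:gauss}(ii),
\[
  \E\left[\frac{\mel{y_j}{\sigma}{y_j}^2}{b_j^2}\right]
  \le2\Big(\frac1d\sum_{i\le j}\frac{\sigma_{ii}}{b_j}\Big)^2
  \le\frac2d\sum_{i=1}^ds_i^2 .
\]
The first identity in \eqref{eq:polar} and $\kappa\ge1$ now give
\[
  \E\sum_zw_z^2Q_z^2
  \le\sum_j\E\left[\Big(s_j+\frac{\mel{y_j}{\sigma}{y_j}}{b_j}\Big)^2\right]
  \le6\sum_js_j^2 .
\]
By (a) and Markov's inequality, $\sum_zw_z^2Q_z^2=O(d)$ except with probability
$0.001$.

\emph{The signal.} Suppose $F(\rho,\sigma)\le1-\eps$. The second identity in
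\eqref{eq:polar} and the Cauchy--Schwarz inequality give
\[
  \sum_zw_z(P_z-Q_z)^2\ge\frac{U}{4\kappa^2},\qquad\text{where}\quad
  U:=\sum_j\frac{|\mel{j}{\Delta}{y_j}|^2}{b_j}.
\]
The columns of $Y$ are independent. So by Fact~\ref{fact:gauss}(i), the terms of
$U$ are independent exponential variables. Their means
$m_j=\sum_{i\le j}|\Delta_{ij}|^2/(d\,b_j)$ sum to $\chi/d$. For every $u>0$,
\[
  \Pr[U\le u]\le e\,\E\,e^{-U/u}=e\prod_j\frac1{1+m_j/u}\le\frac{e\,u\,d}{\chi}.
\]
Hence $U\ge\chi/(3000d)$ except with probability $0.001$.

Outside these three exceptional events, and using Lemma~\ref{lem:gap}, the
hypotheses of Lemma~\ref{lem:l2} hold with the known parameters
\[
  \beta=\Theta(\sqrt d),\qquad
  \gamma=\Theta\Big(\frac{\eps^2}{\lambda d}\Big),\qquad
  W=\frac d\lambda .
\]
The test then uses $O(d^{3/2}\lambda/\eps^2+d/\eps)$ copies, and the first term
dominates because $\lambda\ge\eps$. The total failure probability is at most
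$0.004$.
\end{proof}

\subsection{Certification in Fidelity with Rank Dependence}

\begin{proof}[Proof of Theorem~\ref{thm:cert}]
Let $\Pi$ project onto the support of $\sigma$. Apply to both states the channel
$X\mapsto\Pi X\Pi\oplus\tr[(\id-\Pi)X]$, whose output has dimension $r+1$. This
preserves $F(\rho,\sigma)=\tr\sqrt{\sqrt\sigma\rho\sqrt\sigma}$, which depends on
$\rho$ only through $\Pi\rho\Pi$. So we may assume $d=r+1$. Now
$B=\sigma+\eps\id/d$ is an $\eps$-sketch of $\sigma$. Apply Lemma~\ref{lem:test},
simulating the measurements on the known state $\sigma$.
\end{proof}

\section{Equivalence Testing in Fidelity}\label{sec:equiv}

In this section we prove Theorem~\ref{thm:equiv}. By Lemma~\ref{lem:test}, it
remains to obtain a sketch of an unknown state.

\subsection{Approximate Learning of a State via Halving}

\begin{lemma}\label{lem:learn}
Let $\eta\in(0,1)$. Adaptive single-copy measurements on $O(d^2/\eta)$ copies of
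$\sigma$ produce a matrix $B$ that, with probability at least $0.999$, satisfies
\[
  \sigma+\eta\id\preceq B\preceq2(\sigma+\eta\id).
\]
\end{lemma}

\begin{proof}
Write $\sigma_t=\sigma+t\id$, and call $B$ \emph{$t$-good} if
$\sigma_t\preceq B\preceq2\sigma_t$. For $t\ge1$, the matrix $2t\id$ is $t$-good.
We show how to turn a $2t$-good matrix $B$ into a $t$-good matrix $B'$.

\emph{One round.} Since $B$ is $2t$-good, $\sigma_t\preceq B\preceq4\sigma_t$. In
particular $tB^{-1}\preceq\id$, and $S:=B^{-1/2}\sigma B^{-1/2}$ satisfies
$0\preceq S\preceq\id$. Let $\nu$ be the standard Gaussian measure on $\C^d$.
Measure $n$ fresh copies of $\sigma$ with the POVM
\[
  \big\{\,tB^{-1/2}\dyad gB^{-1/2}\,\nu(\mathrm dg)\,\big\}_{g\in\C^d}
  \;\cup\;\{\id-tB^{-1}\}.
\]
The outcome $g$ has density $t\mel gSg$ with respect to $\nu$. Record the matrix
$X=\dyad g-\id$ on outcome $g$, and $X=0$ on the remaining outcome. Let $\hat S$
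be the sum of the $n$ records divided by $nt$, and set
\[
  B'=B^{1/2}\big(\hat S+\id/8\big)B^{1/2}+t\id .
\]
If $\|\hat S-S\|_{\opn}\le1/8$, then
$\sigma_t\preceq B'\preceq\sigma_t+B/4\preceq2\sigma_t$, so $B'$ is $t$-good.

\emph{Concentration.} Fix a unit vector $x$, and let $Z=\mel xXx$ for one record
$X$. Write $\xi=|\ip xg|^2$. By Fact~\ref{fact:gauss}(ii) and the Cauchy--Schwarz
inequality,
\begin{align*}
  \E Z&=t\,\E_\nu\big[\mel gSg(\xi-1)\big]=t\mel xSx,\\
  \E\big[Z^2e^{|Z|/4}\big]
  &\le\sqrt2\,t\tr[S]\cdot\Big(\E_\nu\big[(\xi-1)^4e^{|\xi-1|/2}\big]\Big)^{1/2}
  \le c\,td .
\end{align*}
Here $c\ge1$ is a universal constant, which is finite because $\xi$ is exponential
with mean one under $\nu$. Since $e^u\le1+u+u^2e^{|u|}$, we get
$\E\,e^{s(Z-\E Z)}\le\exp(c\,td\,s^2)$ for $|s|\le1/4$. The Chernoff bound with
$s=\pm1/(32cd)$ gives
\[
  \Pr\big[|\mel{x}{(\hat S-S)}{x}|>1/16\big]\le2\exp\Big(-\frac{nt}{1024\,cd}\Big).
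\]
By Fact~\ref{fact:net} and a union bound, the round fails with probability at most
$81^d$ times this.

\emph{All rounds.} Let $L=\lceil\log_2(1/\eta)\rceil$, and start from the
$2^L\eta$-good matrix $2^{L+1}\eta\id$. For $k=L-1,\dots,0$, run one round with
\[
  t=2^k\eta,\qquad n=\lceil c'(k+1)d^2/t\rceil .
\]
If $B\succeq t\id$ is ever violated, an earlier round has failed, and we stop with
an arbitrary output. For a large enough constant $c'$, round $k$ is the first to
fail with probability at most $0.001\cdot2^{-k-1}$. So the final matrix is
$\eta$-good with probability at least $0.999$. The number of copies is
$O(d^2/\eta)\sum_{k\ge0}(k+1)2^{-k}=O(d^2/\eta)$.
\end{proof}

\subsection{Balancing the Costs of Learning and Testing}\label{sec:balance}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
For the first term in the minimum, we learn nothing. Take $B=\id/d$ with a
Haar-random basis. Each basis vector is distributed as $g/\|g\|_2$ for a standard
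Gaussian $g$. This direction is independent of $\|g\|_2$, and
$\E\|g\|_2^4\ge d^2$. Hence
\[
  \E[(d\sigma_{jj})^2]\le\E[\mel g\sigma g^2]\le2 .
\]
By Markov's inequality, (a) holds with probability at least $0.999$. Condition (b)
holds with $R=B$ and $\lambda=1$. So we have a $1$-sketch, and
Lemma~\ref{lem:test} decides \eqref{eq:problem} with $O(d^{3/2}/\eps^2)$ copies.

The second term is smaller exactly when $\lambda:=\eps d^{3/4}<1$. In that case,
apply Lemma~\ref{lem:learn} with $\eta=\lambda/d$. On success its output is a
$\lambda$-sketch, with $R=2\lambda\id/d$. Then apply Lemma~\ref{lem:test} to fresh
copies. The total number of copies is
\[
  O\left(\frac{d^3}{\lambda}+\frac{d^{3/2}\lambda}{\eps^2}\right)
  =O\left(\frac{d^{9/4}}{\eps}\right).
\]
In both cases the failure probability is at most $0.005$.
\end{proof}

\section{Mutual Information Testing}

\subsection{Reduction to Independence Testing in Fidelity}

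As in \cite{SST26}, we use a reduction of Flammia and O'Donnell. Let
$\rho=\rho_{AC}$, $\sigma=\rho_A\otimes\rho_C$ and
$h=\|\sqrt\rho-\sqrt\sigma\|_2^2$. By \cite[Thm.~4.1 and Fact~2.25]{FO24}, after
embedding $C$ in a system of dimension $d_A$,
\[
  I(A:C)_\rho=O\big(h\log(ed_A/h)\big)\qquad\text{and}\qquad
  h\le4\big(1-F(\rho,\sigma)\big).
\]
So $I(A:C)_\rho\ge\eps$ implies $1-F(\rho,\sigma)=\Omega(\eps/\log(ed_A/\eps))$.
Since $I(A:C)_\rho=0$ exactly when $\rho=\sigma$, the second claim of
Theorem~\ref{thm:mi} follows from the first.

\subsection{The Costs of Learning and Testing}

\begin{proof}[Proof of Theorem~\ref{thm:mi}]
Let $d=d_Ad_C$ and $\lambda=\eps(d_A/d_C)^{3/4}\ge\eps$. If $\lambda\ge1$, the
minimum equals $d^{3/2}/\eps^2$ and Theorem~\ref{thm:equiv} applies. Otherwise,
apply Lemma~\ref{lem:learn} to $\rho_A$ with $\eta=\lambda/d_A$ and to $\rho_C$
with $\eta=\lambda/d_C$. Call the outputs $B_A$ and $B_C$, and put
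$B=B_A\otimes B_C+\lambda\id/d$. With probability at least $0.998$,
\[
  \sigma+\frac\lambda d\id\;\preceq\;B\;\preceq\;
  4\Big(\rho_A+\frac{\lambda}{d_A}\id\Big)\otimes
  \Big(\rho_C+\frac{\lambda}{d_C}\id\Big)+\frac\lambda d\id=4\sigma+R,
\]
where $R\succeq0$ and $\tr[R]=9\lambda+4\lambda^2\le13\lambda$. Then $B$ is a
$\lambda$-sketch of $\sigma$, and we apply Lemma~\ref{lem:test}. The failure
probability is at most $0.006$, and the number of copies is
\[
  O\left(\frac{d_A^3+d_C^3}{\lambda}+\frac{(d_Ad_C)^{3/2}\lambda}{\eps^2}\right)
  =O\left(\frac{d_A^{9/4}d_C^{3/4}}{\eps}\right).\qedhere
\]
\end{proof}

\section{Non-adaptive Lower Bounds for Equivalence Testing in Qubits}

Like \cite{SST26}, we use nearly pure states in a random basis. We replace their
analysis of typical transcripts by a standard bound on the average relative
entropy. The same dependence on $\eps$ appears in the lower bound for non-adaptive
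tomography in \cite{HHJ17}. A non-adaptive testing bound that grows with $d$ has
been announced in \cite{Sen26}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\ket\psi\in\C^2$ be Haar random, and put
$\sigma=(1-4\eps)\dyad\psi+2\eps\id$. We compare the cases $\rho=\sigma$ and
$\rho=\dyad\psi$. In the second case, $F(\rho,\sigma)=\sqrt{1-2\eps}\le1-\eps$.

Fix a POVM. Refining it only helps the tester, so we may take its elements to be
$c_z\dyad{v_z}$, with unit vectors $v_z$ and $\sum_zc_z=2$. For a continuous POVM,
read the sums as integrals. Each overlap $u_z=|\ip{v_z}{\psi}|^2$ is uniform on
$[0,1]$. The outcome distributions $P$ of $\dyad\psi$ and $Q$ of $\sigma$ satisfy
$|P_z-Q_z|\le2\eps c_z$ and $Q_z\ge c_z(2\eps+u_z/2)$. Relative entropy is at most
the $\chi^2$-divergence, so
\[
  \E_\psi D(P\|Q)\le\E_\psi\sum_z\frac{(P_z-Q_z)^2}{Q_z}
  \le2\int_0^1\frac{4\eps^2\,\mathrm du}{2\eps+u/2}
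  \le16\eps^2\log(1/\eps).
\]

Now consider a non-adaptive tester using $N$ copies. Its list of POVMs is
independent of $\psi$. Given this list and $\psi$, the outcomes are independent,
and those obtained from $\sigma$ have the same law in both cases. By the chain
rule, the two joint laws of the list, $\psi$ and the outcomes have relative
entropy at most $16N\eps^2\log(1/\eps)$. A correct tester forces their total
variation distance to be at least $0.98$. By Pinsker's inequality, the relative
entropy is then at least $2(0.98)^2>1$.
\end{proof}

\end{document}
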